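# Linear Suboptimality in Optimal Control of the Obstacle Problem: Characterizations via C- and M-Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite-dimensional mathematical programs with surjectively parameterized equilibrium constraints, Mordukhovich showed that linear suboptimality, a primal relaxation of local optimality, is equivalent to M-stationarity. We determine what this notion means in optimal control of the elliptic obstacle problem. The cost is smooth, the control constraints are closed and convex, and the control operator maps a reflexive space onto a dense subspace of $H^{-1}$. If this operator is compact, as for distributed $L^2$ controls, and the spatial dimension is at least two, then linear suboptimality is equivalent to *C-stationarity*. It is equivalent to *M-stationarity* in dimension one, and in every dimension if the operator is onto and the controls are unconstrained. We also compute the limiting subdifferential of the reduced cost exactly. No regularity of the domain, the state, or the contact set is needed.

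**Key words.** variational analysis – linear suboptimality – equilibrium constraints – obstacle problem – C-stationarity – M-stationarity

**Mathematics Subject Classification (2020):** 49J52, 49K21, 90C33, 35J86

## 1 Introduction

Given a multiplier rule, one may ask which primal property it expresses *exactly*. Building on Kruger's weak stationarity [10], Mordukhovich [12] introduced *linear suboptimality* and answered this question for finite-dimensional mathematical programs with equilibrium constraints (MPECs). When the parameter enters the constraint surjectively, linear suboptimality is equivalent to the coderivative multiplier rule [12, Theorem 4.4]. For complementarity constraints this rule is M-stationarity. For infinite-dimensional decision spaces, [12] gives necessary conditions only.

We ask what linear suboptimality means for the basic infinite-dimensional MPEC:

$$\text{minimize } J(u,y)\quad\text{subject to}\quad 0\in Ay-Bu-f_0+N(y;K),\quad u\in\Omega. \tag{1.1}$$

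Here $A$ is an elliptic operator on a bounded open set $D\subset\mathbb R^d$, and $K$ consists of the functions in $H^1_0(D)$ lying above an obstacle. The surjectivity assumption of [12] now has two readings. The operator $B$ may map onto $H^{-1}(D)$, or it may only have dense range, as the embedding of $L^2(D)$ does. We show that these readings lead to different answers.

Necessary conditions for (1.1) go back to Mignot [11]. They involve an adjoint state $p$ and a multiplier $\mu$. Informally, C-stationarity requires $\mu p\ge0$, while M-stationarity also forbids both factors to be negative. Schiela and D. Wachsmuth [17] obtained C-stationarity of minimizers by smoothing. M-stationarity was derived for $d=1$ in [9], and under an additional convergence assumption in [18]. Upper estimates of limiting coderivatives appear in [8, 15], and the resulting systems are compared in [7]. In the opposite direction, Harder and G. Wachsmuth [6] used homogenization to bound the limiting normal cone to the complementarity set from below.

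The closest work is that of Rauls and G. Wachsmuth [16]; see also [1]. They describe limits of Gâteaux derivatives of the solution map along sequences converging in $H^{-1}$. In the weak operator topology their description uses capacitary measures, and it is exact under continuity assumptions on the obstacle and the state. They also derive an optimality system containing such a measure and present it as a strengthening of C-stationarity.

To characterize linear suboptimality we need more: every multiplier must be realized by Fréchet subgradients at points converging in the norm of the *control* space. For smooth $J$, closed convex $\Omega$, and $B$ with dense range, we prove the following.

- If $d\ge2$ and $B$ is compact, linear suboptimality is **equivalent to C-stationarity**.
- If $d=1$, or if $B$ is onto and the controls are unconstrained, it is **equivalent to M-stationarity**.
- The limiting subdifferential of the reduced cost is given exactly by the C-multipliers if $d\ge2$, and by the M-multipliers if $d=1$.

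Thus C-stationarity has an exact primal meaning. For unconstrained $L^2$ controls and $d\ge2$, C-stationary points turn out to be precisely the limits of local minimizers under $C^1$-small perturbations of the cost. We also show that the capacitary system of [16] is equivalent to C-stationarity.

The underlying mechanism is the "strange term" of Cioranescu and Murat [4], developed in [5] and used in [6, 16]: many small holes can imitate a potential. In our argument the holes must lie inside the contact set, which may be thin and irregular. We therefore select them by a fixed point argument, which needs no Green function estimates.

Section 2 collects the tools. Section 3 relates M-multipliers to Fréchet subgradients, Section 4 approximates C-multipliers by M-multipliers, and Section 5 contains the characterizations.

We write $\mathbb B$ for the closed unit ball, $v^\pm:=\max\{\pm v,0\}$, and $\rightharpoonup$ for weak convergence. For a cone $T$, the symbol $T^+$ denotes the cone of continuous linear functionals nonnegative on $T$.

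## 2 Tools of Variational Analysis and Potential Theory

Let $X$ be a reflexive Banach space. As in [13], $\widehat\partial$ and $\widehat N$ denote the Fréchet subdifferential and normal cone. For a locally Lipschitzian function $\varphi$, the *limiting subdifferential* $\partial\varphi(\bar x)$ consists of the weak limits of sequences $x_n^*\in\widehat\partial\varphi(x_n)$ with $x_n\to\bar x$.

We use the following *variational principle* [13, Theorem 2.28]. If $\varphi$ is lower semicontinuous and $\varphi(x_0)<\inf\varphi+rs$ with $r,s>0$, then there are $x$ and $x^*\in\widehat\partial\varphi(x)$ with $\|x-x_0\|<r$ and $\|x^*\|<s$.

**Definition 2.1 (linear suboptimality [12]).** *Put $\vartheta(\Omega_1,\Omega_2):=\sup\{s\ge0\mid s\mathbb B\subset\Omega_1-\Omega_2\}$. Two sets are* linearly subextremal *around a common point $\bar x$ if*

$$\liminf_{\Omega_i\ni x_i\to\bar x,\ r\downarrow0}\ \frac{\vartheta\big([\Omega_1-x_1]\cap r\mathbb B,\,[\Omega_2-x_2]\cap r\mathbb B\big)}{r}=0.$$

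*A point $\bar x\in\Omega$ is* linearly suboptimal *with respect to $(\varphi,\Omega)$ if $\operatorname{epi}\varphi$ and $\Omega\times\{\varphi(\bar x)\}$ are linearly subextremal around $(\bar x,\varphi(\bar x))$.*

By Kruger's criterion ([10]; see [14, Theorem 5.88]), closed subsets of $X$ are linearly subextremal around $\bar x$ if and only if there are $x_{in}\to\bar x$ in $\Omega_i$ and $x_{in}^*\in\widehat N(x_{in};\Omega_i)$ with

$$\|x_{1n}^*\|+\|x_{2n}^*\|=1,\qquad \|x_{1n}^*+x_{2n}^*\|\to0.$$

**Lemma 2.2 (sequential description).** *Let $\varphi$ be locally Lipschitzian and $\Omega$ closed. Then $\bar x\in\Omega$ is linearly suboptimal if and only if there are $x_n\to\bar x$, $x_n'\to\bar x$ in $\Omega$, $x_n^*\in\widehat\partial\varphi(x_n)$, and $\lambda_n\in\widehat N(x_n';\Omega)$ with $\|x_n^*+\lambda_n\|\to0$.*

**Proof.** The nonzero Fréchet normals to the epigraph have the form $s(x^*,-1)$, where $s>0$ and $x^*\in\widehat\partial\varphi(x)$. Such $x^*$ are locally bounded. The normal cone to the second set is $\widehat N(x';\Omega)\times\mathbb R$. In Kruger's criterion the factors $s$ therefore stay away from zero, and we may divide by them. For the converse, normalize the pairs $(x_n^*,-1)$ and $(\lambda_n,1)$. $\triangle$

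Let $D\subset\mathbb R^d$ be bounded and open, and let $V:=H^1_0(D)$ with $\|v\|:=\|\nabla v\|_{L^2}$. We use quasicontinuous Borel representatives, and "q.e." means "outside a set of capacity zero." The following facts are standard; see [2, Section 6.4] and [7, 16].

**(P1)** The lattice operations of $V$ are continuous and weakly sequentially continuous. A convergent sequence in $V$ has a subsequence converging q.e.

**(P2)** Each nonnegative $\nu\in V^*$ is a Radon measure vanishing on sets of capacity zero, and $\langle\nu,v\rangle=\int v\,d\nu$ on $V$. Each Borel set of positive capacity contains the compact support of a nonzero measure of this kind.

**(P3)** Each quasi-open set agrees q.e. with $\{w>0\}$ for some $w\in V$ with $0\le w\le1$.

For $0\le w\in V$, put

$$[0,w]:=\{v\in V\mid 0\le v\le w\},\qquad V_w:=\{v\in V\mid v=0\text{ q.e. on }\{w=0\}\}.$$

**Lemma 2.3 (order approximation).**

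**(i)** *If $v_n\in V$ and $v_n\downarrow0$ q.e., then there are $e_n\ge v_n$ with $e_n\to0$ in $V$.*

**(ii)** *Each nonnegative $v\in V_w$ is the limit in $V$ of functions satisfying $0\le v_n\le\min\{v,nw\}$.*

**(iii)** *If $\mu\in V^*$ is nonnegative on $[0,w_1],\dots,[0,w_m]$, then $\langle\mu,v\rangle\ge0$ whenever $0\le v\in V_{w_1+\dots+w_m}$.*

**Proof.** The convex sets $\{e\in V\mid e\ge v_n\}$ increase. If (i) fails, some $\nu\in V^*$ is at least $1$ on their union. Such a $\nu$ is nonnegative, and $\int v_n\,d\nu\ge1$ contradicts dominated convergence.

For (ii), apply (i) to $(v-nw)^+$ and take $(v-e_n)^+$ as the approximations. Assertion (iii) follows from (ii) and the Riesz decomposition property. $\triangle$

Our **standing assumptions** on (1.1) are as follows.

- $\langle Ay,v\rangle=\int_D a\nabla y\cdot\nabla v$, where $a\in L^\infty(D;\mathbb R^{d\times d})$ and $a\eta\cdot\eta\ge\alpha|\eta|^2$ with $\alpha>0$.
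- $K=\{y\in V\mid y\ge\psi\text{ q.e.}\}$ is nonempty, where $\psi\colon D\to[-\infty,\infty)$ is Borel and quasi upper semicontinuous.
- $U$ is a reflexive Banach space, $B\colon U\to V^*$ is bounded and linear with dense range, and $f_0\in V^*$.
- $\Omega\subset U$ is closed and convex, and $J\colon U\times V\to\mathbb R$ is continuously Fréchet differentiable.

For $f\in V^*$, let $y=S(f)$ solve $0\in Ay-f+N(y;K)$. The map $S$ is Lipschitzian with constant $1/\alpha$. We associate with $f$ the *reaction* and the *contact set*

$$\xi:=Ay-f\ge0,\qquad \Lambda:=\{y=\psi\}.$$

Applying (P3) to the sets $\{y-\psi>1/n\}$ and summing with small positive weights, we find $z\in V$ with

$$z\ge0,\qquad y-z\in K,\qquad \{z=0\}=\Lambda\ \text{ q.e.} \tag{2.1}$$

Since $y\pm z\in K$, we have $\langle\xi,z\rangle=0$. Hence $\xi$ is concentrated on $\Lambda$.

By Mignot's theorem [11], $S$ is directionally differentiable, and $S'(f;h)$ is the solution $v$ of $0\in Av-h+N(v;\mathcal K)$, where

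$$\mathcal K:=\{v\in V\mid v\ge0\text{ q.e. on }\Lambda,\ \langle\xi,v\rangle=0\}. \tag{2.2}$$

The polyhedricity required in that theorem follows by applying Lemma 2.3(ii) to $v^-\in V_z$.

## 3 Multipliers and Fréchet Subgradients

We study (1.1) through the locally Lipschitzian *reduced cost*

$$j(u):=J\big(u,S(Bu+f_0)\big).$$

Fix $\bar u\in\Omega$ and put

$$\bar f:=B\bar u+f_0,\quad \bar y:=S(\bar f),\quad \bar b:=\nabla_uJ(\bar u,\bar y),\quad \bar g:=\nabla_yJ(\bar u,\bar y).$$

**Definition 3.1 (C- and M-stationarity; cf. [7, 17, 18]).** *For $f,g\in V^*$, the set $\mathcal C(f,g)$ of* C-multipliers *consists of all $p\in V$ such that, with $\mu:=g-A^*p$,*

**(a)** *$p=0$ $\xi$-almost everywhere;*

**(b)** *$\langle\mu,v\rangle=0$ for all $v\in V$ vanishing q.e. on $\Lambda$;*

**(c)** *$\langle\mu,\phi p\rangle\ge0$ for all nonnegative $\phi\in C^\infty(\mathbb R^d)$.*

*The set $\mathcal M(f,g)$ of* M-multipliers *is defined by the additional condition*

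**(d)** *$\langle\mu,p^-\rangle=0$.*

*The control $\bar u$ is* C-stationary *if*

$$0\in\bar b+B^*p+N(\bar u;\Omega) \tag{3.1}$$

*for some $p\in\mathcal C(\bar f,\bar g)$. It is* M-stationary *if this holds with $p\in\mathcal M(\bar f,\bar g)$.*

Although $p$ may be unbounded and discontinuous, the smooth tests in (c) detect its sign completely.

**Lemma 3.2 (order form of the sign condition).** *Condition* (c) *holds if and only if $\mu\ge0$ on $[0,p^+]$ and $\mu\le0$ on $[0,p^-]$. In that case* (d) *holds if and only if $\mu=0$ on $[0,p^-]$.*

**Proof.** The order conditions imply (c), since $\phi p=\phi p^+-\phi p^-$.

Conversely, let $v\in[0,p^+]$ or $-v\in[0,p^-]$. Write $v=\phi p$ with $\phi$ measurable and $0\le\phi\le1$. Extend these functions by zero, and let $\phi_\varepsilon:=\phi*\varrho_\varepsilon$ be a standard mollification. As in Friedrichs' commutator lemma,

$$p(x)\nabla\phi_\varepsilon(x)=\nabla(v*\varrho_\varepsilon)(x)+\int\big(p(x)-p(x-s)\big)\phi(x-s)\nabla\varrho_\varepsilon(s)\,ds.$$

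The $L^2$ norm of the last term is at most $\|p\|\int|s||\nabla\varrho_\varepsilon(s)|\,ds$, which is independent of $\varepsilon$. Thus $\phi_\varepsilon p$ is bounded in $V$. It converges to $v$ in $L^2$, hence weakly in $V$, and (c) gives $\langle\mu,v\rangle\ge0$.

For the last assertion, write $p^-=v+(p^--v)$ with $v\in[0,p^-]$. $\triangle$

**Lemma 3.3 (limits of multipliers).** *Let $f_n\to f$ and $g_n\to g$ in $V^*$, and let $p_n\in\mathcal C(f_n,g_n)$. Then $\|p_n\|\le\|g_n\|/\alpha$. If $p_n\rightharpoonup p$, then $p\in\mathcal C(f,g)$. If moreover $p_n\in\mathcal M(f_n,g_n)$, and either $d=1$ or $p_n\to p$ in norm, then $p\in\mathcal M(f,g)$.*

**Proof.** The bound follows from (c) with $\phi=1$. Denote the associated objects by $y_n,\xi_n,\Lambda_n,\mu_n$. Condition (a) passes to the limit because $\langle\xi_n,|p_n|\rangle=0$, $\xi_n\to\xi$, and $|p_n|\rightharpoonup|p|$.

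For $v\in[0,z]$, the functions $(y_n-y+v)^+$ vanish on $\Lambda_n$ by (2.1), and they converge to $v$. Hence $\langle\mu,v\rangle=0$, and Lemma 2.3 gives (b).

For (c), we have

$$\int\phi\,a\nabla p_n\cdot\nabla p_n+\int p_n\,a\nabla\phi\cdot\nabla p_n\le\langle g_n,\phi p_n\rangle.$$

The first term is weakly lower semicontinuous. The other two converge, since $p_n\to p$ in $L^2$ and $g_n\to g$.

Condition (d) is clearly preserved by norm convergence. If $d=1$, then $p_n\to p$ uniformly, so $(p^--\varepsilon)^+\in[0,p_n^-]$ for large $n$. Lemma 3.2 gives $\langle\mu,(p^--\varepsilon)^+\rangle=0$, and we let $\varepsilon\downarrow0$. $\triangle$

The next lemma is Mignot's argument for strong stationarity [11].

**Lemma 3.4 (subgradients yield M-multipliers).** *Let $u^*\in\widehat\partial j(u)$, $f:=Bu+f_0$, and $(b,g):=\nabla J(u,S(f))$. Then $u^*=b+B^*p$ for some $p\in\mathcal M(f,g)$.*

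**Proof.** For all $w\in U$,

$$\langle u^*-b,w\rangle\le\langle g,S'(f;Bw)\rangle\le\alpha^{-1}\|g\|\,\|Bw\|.$$

Therefore $u^*-b=B^*p$ for some $p\in V$. Since $B$ has dense range, $\langle h,p\rangle\le\langle g,S'(f;h)\rangle$ for all $h\in V^*$.

Taking $h\in-\mathcal K^+$ gives $p\in\mathcal K$, and hence (a). Taking $h=Av$ with $v\in\mathcal K$ gives $\mu\in\mathcal K^+$. Conditions (b), (c), and (d) follow, because $\mathcal K$ contains $V_z$, $\phi p$, and $\pm p^-$. $\triangle$

We now prove an approximate converse. It holds however strong the norm of $U$ may be, because it rests on an estimate that is invariant under scaling along a ray.

**Theorem 3.5 (M-multipliers yield subgradients).** *Let $g\in V^*$, $p\in\mathcal M(\bar f,g)$, and $\beta:=\|B\|+1$. For every $\varepsilon>0$ there are $u\in U$ and $u^*\in\widehat\partial j(u)$ with*

$$\|u-\bar u\|\le\varepsilon,\qquad \|u^*-\bar b-B^*p\|\le\varepsilon+\alpha^{-1}\beta\|g-\bar g\|.$$

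**Proof.** Let $\xi,\Lambda,z$ correspond to $\bar f$, and let $\mu:=g-A^*p$. Consider the closed convex cones

$$T_0:=\{v\mid v\ge0\text{ q.e. on }\Lambda\cap\{p=0\}\},\qquad T_1:=\{v\mid v\ge0\text{ q.e. on }\Lambda\cap\{p\ge0\}\}.$$

If $v\in T_1\cap(-T_0)$, then $v^+\in V_{z+p^++p^-}$ and $v^-\in V_{z+p^-}$. Lemmas 2.3 and 3.2 give $\langle\mu,v^+\rangle\ge0=\langle\mu,v^-\rangle$. By the bipolar theorem, $\mu\in\operatorname{cl}(T_1^+-T_0^+)$. Given $\tau\in(0,1)$, choose

$$\nu\in T_1^+,\qquad\zeta\in T_0^+,\qquad\|\mu-\nu+\zeta\|\le\tau.$$

For $t>0$ put

$$h:=Ap^--\zeta,\qquad y_t:=\bar y+tp^-,\qquad \xi_t:=\xi+t\zeta.$$

Every $k\in K$ satisfies $k-y_t\in T_1\subset T_0$. Together with $\langle\xi,p^-\rangle=0$, this gives

$$\langle\xi_t,k-y_t\rangle\ge0,\qquad\langle\xi+t\nu,k-y_t\rangle\ge0. \tag{3.2}$$

The first inequality means that $y_t=S(\bar f+th)$, with reaction $\xi_t$.

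For $e\in V^*$, write $S(\bar f+th+e)=y_t+v$. The corresponding reaction is $\xi_t+Av-e$, and $\|v\|\le\|e\|/\alpha$. Test the second inequality in (3.2) with $y_t+v$, and test the variational inequality for $y_t+v$ with $\bar y+tp^+\in K$. This yields

$$\langle\xi_t+t(\nu-\zeta),v\rangle\ge0,\qquad \langle\xi_t+Av-e,\,tp-v\rangle\ge0.$$

Adding these inequalities and using $\langle\xi_t,p\rangle=0$, we obtain

$$\langle\nu-\zeta+A^*p,v\rangle-\langle e,p\rangle\ge\frac{\langle Av-e,v\rangle}{t}\ge-\frac{\|e\|^2}{\alpha t}.$$

Hence the Lipschitzian function $\Theta(e):=\langle\bar g,S(\bar f+e)\rangle-\langle e,p\rangle$ satisfies

$$\Theta(th+e)\ge\Theta(th)-\frac{\|e\|}{\alpha}\Big(\frac{\|e\|}{t}+\tau+\|g-\bar g\|\Big)\quad\text{for all }t>0,\ e\in V^*. \tag{3.3}$$

Choose $w\in U$ with $\|Bw-h\|\le\tau^2$, and let $Q:=\bar u+tw+t\tau\mathbb B$. For $u\in Q$ we have $\|B(u-\bar u)-th\|\le\beta t\tau$.

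Put $\Psi:=j-\langle\bar b+B^*p,\cdot\rangle$. Since $J$ is $C^1$, we can take $t$ so small that $Q\subset\bar u+\varepsilon\mathbb B$ and that $\Psi(u)-\Theta(B(u-\bar u))$ has Lipschitz constant at most $\tau$ on $Q$. Then (3.3) and the Lipschitz continuity of $\Theta$ give

$$\Psi(\bar u+tw)-\inf_Q\Psi\le t\tau\big(C\tau+\alpha^{-1}\beta\|g-\bar g\|\big),$$

where $C$ is independent of $t$ and $\tau$. Take $\tau$ with $C\tau<\varepsilon$, and apply the variational principle with $r=t\tau$ to $\Psi$, extended by $+\infty$ outside $Q$. The resulting point lies in the interior of $Q$ and has the required properties. $\triangle$

## 4 C-Multipliers as Limits of M-Multipliers

The next theorem is the main step. The assumption $d\ge2$ enters only in Step 3 of its proof, through the fact that points have capacity zero.

**Theorem 4.1 (relaxation of M-multipliers).** *Let $d\ge2$ and $p\in\mathcal C(f,g)$. Then there are $g_n\to g$ in $V^*$ and $p_n\in\mathcal M(f,g_n)$ with $p_n\rightharpoonup p$ in $V$.*

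**Proof.** It suffices to find $\tilde g$ arbitrarily close to $g$ such that $p$ is a weak limit of a sequence in $\mathcal M(f,\tilde g)$. A diagonal choice in $L^2$ and the bound of Lemma 3.3 then give the assertion.

Put $W:=V_{z+|p|}$. By (a), the measure $\xi$ is concentrated on $\Lambda\cap\{p=0\}$, so every element of $W$ vanishes $\xi$-almost everywhere.

*Step 1: reduction to compactly supported measures.* Let $\mathcal N$ be the convex cone of functionals $\nu_+-\nu_-+\zeta$, where $\zeta\in V^*$ annihilates $W$ and the nonnegative measures $\nu_\pm\in V^*$ have compact supports

$$F_\pm\subset\Lambda\cap\{\pm p>c\}\quad\text{for some }c>0.$$

Suppose that every element of $\mathcal N$ is nonnegative at $v\in V$. Then $v\in W$, and (P2) gives $\pm v\ge0$ q.e. on $\Lambda\cap\{\pm p>0\}$. Thus $v^\pm\in V_{z+p^\pm}$, and Lemmas 2.3 and 3.2 imply $\langle g-A^*p,v\rangle\ge0$. By the bipolar theorem, $g-A^*p\in\operatorname{cl}\mathcal N$.

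Fix $\tilde g\in A^*p+\mathcal N$ as close to $g$ as desired. Put $\nu:=\nu_++\nu_-$ and $F:=F_+\cup F_-$. Since $F_+$ and $F_-$ are disjoint and compact, there is $\sigma\in C^\infty(\mathbb R^d)$ with $\sigma=\pm1$ on $F_\pm$. We have

$$\langle\tilde g-A^*p,v\rangle=\int\sigma v\,d\nu\quad(v\in W),\qquad\sigma p>c\ \text{ on }F. \tag{4.1}$$

If $\nu=0$, then already $p\in\mathcal M(f,\tilde g)$. We may therefore assume that $\nu\ne0$.

*Step 2: a family of M-multipliers.* For a compact set $E\subset F$, consider the closed convex cone

$$C_E:=\{v\in W\mid\sigma v\le0\text{ q.e. on }E\}.$$

By the Lions–Stampacchia theorem, there is a unique $p_E\in C_E$ such that $\mu_E:=\tilde g-A^*p_E$ satisfies

$$\mu_E\le0\ \text{ on }C_E,\qquad\langle\mu_E,p_E\rangle=0. \tag{4.2}$$

If $v\in V$ lies pointwise between $0$ and $p_E$, then both $v$ and $p_E-v$ belong to $C_E$. Hence

$$\mu_E=0\quad\text{on }[0,p_E^+]\text{ and on }[0,p_E^-]. \tag{4.3}$$

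Moreover, $p_E\in W$, and $C_E$ contains the subspace $V_z$ because $E\subset\Lambda$. Thus $p_E\in\mathcal M(f,\tilde g)$. In particular, $p_E$ and $\mu_E$ are bounded independently of $E$.

*Step 3: small balls have a uniformly small effect.* We claim that for each $x\in F$ and $\eta>0$ there is a closed ball $G$ centered at $x$ such that

$$\|p_{E'}-p_E\|\le\eta\quad\text{for all compact }E\subset E'\subset F\text{ with }E'\setminus E\subset G. \tag{4.4}$$

We first find a common majorant of all $|p_E|$. Solving the variational inequalities for $A^*$ on the nonnegative cone of $W$, we obtain $0\le R_\pm\in W$ such that $A^*R_\pm\mp\tilde g$ is nonnegative on that cone. For $v:=(\pm p_E-R_\pm)^+$, relation (4.3) gives

$$\alpha\|v\|^2\le\langle A^*(\pm p_E-R_\pm),v\rangle\le0.$$

Hence $|p_E|\le R:=R_++R_-$ for every $E$.

As $d\ge2$, there are $\kappa_n\in C_c^\infty(D)$ with $0\le\kappa_n\le1$, $\kappa_n=1$ near $x$, and $\kappa_n\to0$ in $V$. The nonnegative function

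$$w:=(R-s)^++\kappa_n\min\{R,s\}\in W$$

equals $R$ on a closed ball $G$ around $x$. Its norm is arbitrarily small if first $s$ and then $n$ are chosen large.

For $E,E'$ as in (4.4), we have $p_{E'}\in C_E$ and $p_E-\sigma w\in C_{E'}$. By (4.2),

$$\alpha\|p_E-p_{E'}\|^2\le\langle\mu_{E'},p_E\rangle+\langle\mu_E,p_{E'}\rangle\le\langle\mu_{E'},\sigma w\rangle\le C\|w\|,$$

with $C$ independent of $E$, $E'$, and $w$. This proves the claim.

*Step 4: selection of the sets $E$.* Put $\chi:=\sigma\min\{|p|/c,1\}\in W$, so that $\sigma\chi=1$ on $F$. By (4.2), we have $\langle\mu_E,\phi\chi\rangle\ge0$ for every smooth $\phi$ that is nonnegative on $E$. Hence there is a nonnegative measure $\gamma_E$ on $E$ with

$$\langle\mu_E,\phi\chi\rangle=\int\phi\,d\gamma_E\qquad(\phi\in C^\infty(\mathbb R^d)). \tag{4.5}$$

We choose $E$ so that $\gamma_E$ imitates $\nu$. Given $n\in\mathbb N$, take disjoint compact sets $F_1,\dots,F_m\subset F$ of diameter at most $1/n$ with

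$$\nu(F_i)>0,\qquad\nu\Big(F\setminus\bigcup_iF_i\Big)\le\frac1n.$$

For $E\subset\bigcup_iF_i$, the mass $\gamma_E(F_i)$ is a fixed continuous affine function of $p_E$. To see this, use in (4.5) a smooth function equal to $1$ on $F_i$ and to $0$ on the other cells.

Cover $F$ by finitely many balls $G_1,\dots,G_L$ satisfying (4.4). For $l\in\{0,\dots,L\}^m$ define

$$E(l):=\bigcup_{i=1}^m\Big(F_i\cap\bigcup_{s\le l_i}G_s\Big),\qquad r_i(l):=\nu(F_i)-\gamma_{E(l)}(F_i).$$

If $|l-l'|_\infty\le1$, then $\|p_{E(l)}-p_{E(l')}\|\le m\eta$. Since the cells were fixed before the balls, we may choose $\eta$ so small that

$$|r(l)-r(l')|_\infty\le\frac1{mn}\quad\text{whenever }|l-l'|_\infty\le1. \tag{4.6}$$

Extend $r$ to $[0,L]^m$ by multilinear interpolation on each unit cube. Then $r_i(t)\le\nu(F_i)$, with equality when $t_i=0$.

By Brouwer's theorem, some $t\in[0,L]^m$ equals the projection of $t+r(t)$ onto $[0,L]^m$. The inequality $r_i(t)<0$ would force $t_i=0$, and is therefore impossible. The inequality $r_i(t)>0$ forces $t_i=L$.

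Let $E_n:=E(\lfloor t\rfloor)$. Let $\theta_n$ equal $r_i(t)/\nu(F_i)$ on $F_i$ and zero off the cells. We have shown, using (4.6), that

$$0\le\theta_n\le1,\qquad\{\theta_n>0\}\subset E_n,\qquad \sum_{i=1}^m\Big|\gamma_{E_n}(F_i)-\int_{F_i}(1-\theta_n)\,d\nu\Big|\le\frac1n. \tag{4.7}$$

*Step 5: passage to the limit.* Along a subsequence, $p_{E_n}\rightharpoonup\hat p$ in $W$ and $\theta_n\to\theta\ge0$ weakly$^*$ in $L^\infty(\nu)$. Put $\hat\mu:=\tilde g-A^*\hat p$. From (4.5), (4.7), and the choice of the cells,

$$\langle\hat\mu,\phi\chi\rangle=\int\phi\,(1-\theta)\,d\nu$$

for smooth $\phi$. Uniformly bounded smooth approximation extends this identity to $\phi\in V\cap L^\infty(D)$.

For bounded $v\in W$, take $\phi=\sigma v$. The function $v-\phi\chi\in W$ vanishes on $F$, so it is annihilated by all $\mu_E$ and hence by $\hat\mu$. By truncation we conclude that

$$\langle\hat\mu,v\rangle=\int\sigma v\,(1-\theta)\,d\nu\qquad\text{for all }v\in W.$$

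Subtracting this from (4.1) and testing with $\hat p-p$ gives

$$\alpha\|\hat p-p\|^2\le\int\theta\sigma(\hat p-p)\,d\nu\le\int\theta\sigma\hat p\,d\nu.$$

By (P1), $|p_{E_n}-\hat p|\rightharpoonup0$ in $V$. Since $\nu\in V^*$, it follows that $p_{E_n}\to\hat p$ in $L^1(\nu)$. Consequently

$$\int\theta\sigma\hat p\,d\nu=\lim_n\int\theta_n\,\sigma p_{E_n}\,d\nu\le0,$$

because $\theta_n$ vanishes outside $E_n$ and $\sigma p_{E_n}\le0$ q.e. on $E_n$. Thus $\hat p=p$. $\triangle$

## 5 Characterizations of Linear Suboptimality

The standing assumptions of Section 2 remain in force. We first compute the limiting subdifferential.

**Theorem 5.1 (subdifferential of the reduced cost).** *One has*

$$\partial j(\bar u)=\begin{cases}\bar b+B^*\mathcal C(\bar f,\bar g)&\text{if }d\ge2,\\ \bar b+B^*\mathcal M(\bar f,\bar g)&\text{if }d=1.\end{cases}$$

*If $B$ is compact, every element of this set is a norm limit of subgradients $u_n^*\in\widehat\partial j(u_n)$ with $u_n\to\bar u$.*

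**Proof.** The inclusions "$\subset$" follow from Lemmas 3.3 and 3.4. For $d=1$, Theorem 3.5 with $g=\bar g$ gives the converse, with norm convergence.

Let $d\ge2$ and $p\in\mathcal C(\bar f,\bar g)$. Take $g_n,p_n$ from Theorem 4.1. Theorem 3.5 provides $u_n\to\bar u$ and $u_n^*\in\widehat\partial j(u_n)$ with $\|u_n^*-\bar b-B^*p_n\|\to0$. Finally, $B^*p_n\rightharpoonup B^*p$, and this convergence is strong when $B$ is compact. $\triangle$

**Theorem 5.2 (characterizations of linear suboptimality).** *If $\bar u$ is M-stationary, then it is linearly suboptimal with respect to $(j,\Omega)$. If it is linearly suboptimal, then it is C-stationary. Moreover:*

**(i)** *If $d\ge2$ and $B$ is compact, then $\bar u$ is linearly suboptimal if and only if it is C-stationary.*

**(ii)** *If $d=1$, then $\bar u$ is linearly suboptimal if and only if it is M-stationary.*

**(iii)** *If $B$ is onto and $\Omega=U$, then, in every dimension, $\bar u$ is linearly suboptimal if and only if it is M-stationary.*

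**Proof.** Suppose that (3.1) holds. If $p$ is an M-multiplier, Theorem 3.5 shows that $\bar b+B^*p$ is a norm limit of Fréchet subgradients at points converging to $\bar u$. Under the assumptions of (i), Theorem 5.1 shows the same for every C-multiplier. In both cases Lemma 2.2 applies with the constant normal $-\bar b-B^*p\in N(\bar u;\Omega)$ and gives linear suboptimality.

Conversely, let $\bar u$ be linearly suboptimal. Lemmas 2.2 and 3.4 give $(f_n,b_n,g_n)\to(\bar f,\bar b,\bar g)$ and $u_n'\to\bar u$, together with

$$p_n\in\mathcal M(f_n,g_n),\qquad\lambda_n\in N(u_n';\Omega),\qquad\|b_n+B^*p_n+\lambda_n\|\to0.$$

By Lemma 3.3, a subsequence of $p_n$ converges weakly to some $p\in\mathcal C(\bar f,\bar g)$. Then $\lambda_n\rightharpoonup-\bar b-B^*p$, and the convexity of $\Omega$ yields (3.1). If $d=1$, the same lemma gives $p\in\mathcal M(\bar f,\bar g)$.

In case (iii) we have $\lambda_n=0$, and $B^*$ is bounded below. Hence $p_n\to p$ in norm, and again $p\in\mathcal M(\bar f,\bar g)$. $\triangle$

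For $\Omega=U$, the same characterizations hold in the unreduced formulation of [12, Section 4], where $J$ is minimized over the graph of $\Sigma(u):=S(Bu+f_0)$. Indeed, since $\Sigma$ is Lipschitzian, $(u^*,-g)$ is a Fréchet normal to its graph exactly when $u^*\in\widehat\partial\langle g,\Sigma\rangle(u)$. The preceding proof then applies to the linear costs $\langle g,y\rangle$.

In case (i), the residual of the C-stationarity system is the exact linear rate at which the cost can be decreased from all nearby points.

**Corollary 5.3 (rate of descent and stability).** *Let $d\ge2$, let $B$ be compact, and let $\Omega=U$. Then*

$$\limsup_{u\to\bar u,\ r\downarrow0}\ \inf_{\|u'-u\|\le r}\frac{j(u')-j(u)}{r}=-\min_{p\in\mathcal C(\bar f,\bar g)}\|\bar b+B^*p\|. \tag{5.1}$$

*If in addition $U$ is a Hilbert space, then $\bar u$ is C-stationary if and only if it is the limit of local minimizers $u_n$ of functions $j+\omega_n$, where $\omega_n\in C^1(U)$ and $\sup_U\|\nabla\omega_n\|\to0$.*

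**Proof.** The multiplier set is nonempty because $\partial j(\bar u)\ne\emptyset$, and it is weakly compact by Lemma 3.3. Hence the minimum is attained.

If $u^*\in\widehat\partial j(u)$, the lower limit as $r\downarrow0$ of the infimum in (5.1) is at least $-\|u^*\|$. Theorem 5.1 therefore gives "$\ge$". If the left side exceeds $-s$, the variational principle produces Fréchet subgradients of norm less than $s$ at points converging to $\bar u$. A weak subsequential limit belongs to $\partial j(\bar u)$, so the minimum is at most $s$. This proves (5.1).

Let $U$ be Hilbert and $\bar u$ be C-stationary. Take $u_n\to\bar u$ and $u_n^*\in\widehat\partial j(u_n)$ with $\|u_n^*\|\to0$. Near $u_n$, the error in the subgradient inequality is bounded by $q_n(\|u-u_n\|)$ for a $C^1$ function $q_n$ with $q_n(0)=q_n'(0)=0$ and $0\le q_n'\le1/n$. Put

$$\omega_n(u):=q_n(\|u-u_n\|)-\langle u_n^*,u\rangle.$$

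Then $u_n$ is a local minimizer of $j+\omega_n$. The converse follows from $-\nabla\omega_n(u_n)\in\widehat\partial j(u_n)$ and Theorem 5.1. $\triangle$

In this setting, therefore, every necessary optimality condition that survives such limits is implied by C-stationarity. The next example shows that the cases of Theorem 5.2 do differ.

**Example 5.4 (dependence on the dimension and the norm).** Let $D$ be connected, $A=-\Delta$, $\psi=0$, $f_0=0$, and $\Omega=U$. Let $e_1>0$ be the first Dirichlet eigenfunction, with eigenvalue $\lambda_1$, and put

$$J(u,y):=\langle Bu,e_1\rangle-(\lambda_1+1)\int_De_1y.$$

At $\bar u=0$ we have $\Lambda=D$ and $\xi=0$. Condition (3.1) forces $p=-e_1$, and then $\mu=-e_1$. Thus $\bar u$ is C-stationary but not M-stationary. For $U=L^2(D)$, it is linearly suboptimal exactly when $d\ge2$. For $U=H^{-1}(D)$ and $B$ the identity, it is not linearly suboptimal in any dimension.

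We finally compare C-stationarity with the capacitary system of [16], written in our notation. The "if" part below is proved there for the Laplacian. Recovering the measure by dividing $\mu$ by $p$ follows an idea of Chipot and Dal Maso [3].

**Proposition 5.5 (capacitary form of C-stationarity).** *Let $p\in V$ and $\mu:=g-A^*p$. Then $p\in\mathcal C(f,g)$ if and only if there is a $[0,\infty]$-valued Borel measure $\mathfrak m$ with the following properties. It vanishes on $D\setminus\Lambda$ and on sets of capacity zero, all elements of $V\cap L^2(\mathfrak m)$ vanish $\xi$-almost everywhere, and*

$$p\in L^2(\mathfrak m),\qquad\langle\mu,v\rangle=\int pv\,d\mathfrak m\quad\text{for all }v\in V\cap L^2(\mathfrak m). \tag{5.2}$$

**Proof.** These properties give (a) directly, and they give (b) and (c) by testing (5.2).

Conversely, let $p\in\mathcal C(f,g)$. By Lemmas 2.3 and 3.2, $\pm\mu$ is a positive functional on $V_{p^\pm}$. If $v_n\downarrow0$ in this lattice, Lemma 2.3(i) yields

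$$0\le\langle\pm\mu,v_n\rangle\le\langle\pm\mu,\min\{e_n,v_1\}\rangle\to0.$$

Apply the Daniell–Stone theorem to the Borel representatives of elements of $V_{p^\pm}$, restricted to $\{\pm p>0\}$. It gives Borel measures $\nu_\pm$ on these sets that represent $\pm\mu$ on $V_{p^\pm}$ and vanish on sets of capacity zero. Testing with $\min\{z,p^\pm\}$ shows that they vanish outside $\Lambda$.

Put $\mathfrak m(E):=\int_E|p|^{-1}\,d(\nu_++\nu_-)$ if $E\cap\Lambda\cap\{p=0\}$ has capacity zero, and $\mathfrak m(E):=\infty$ otherwise. Then $V\cap L^2(\mathfrak m)\subset V_{z+|p|}$, so its elements vanish $\xi$-almost everywhere. Also $\int p^2\,d\mathfrak m=\langle\mu,p\rangle<\infty$.

The identity in (5.2) holds on $[0,z]$, $[0,p^+]$, and $[0,p^-]$. By Riesz decomposition, Lemma 2.3(ii), and dominated convergence, it holds for every nonnegative $v\in V\cap L^2(\mathfrak m)$. Linearity completes the proof. $\triangle$

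The density of the range of $B$ is used in both Lemma 3.4 and Theorem 3.5, so controls acting only on a part of $D$ are not covered. Furthermore, Theorem 5.2 concerns linear suboptimality as in Definition 2.1. Under active control constraints we make no claim about the stronger notion of linear subminimality discussed in [12], or about M-stationarity of local minimizers for $d\ge2$.
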